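# Minimax Regret for Adversarial Tabular and Linear Mixture MDPs with Occupancy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic MDPs with unknown transitions and adversarial losses when the learner never observes a transition. After each episode it sees one state-action pair, taken from a uniformly random step, and the loss of that pair. This is a single sample from the occupancy measure, and such samples need not identify the transition kernel. For $S$ states, $A$ actions, horizon $H$ and $K\ge\mathrm{poly}(S,A)$ episodes, we prove that the tabular minimax regret is $\widetilde\Theta(HS\sqrt{AK})$. This exceeds the optimal rate with full trajectories by a factor $\sqrt S$. A linear mixture structure of dimension $d$ lets the learner avoid that factor: the regret is then $\widetilde O(H\sqrt{SAK}+dH^{5/2}\sqrt K)$. The first term is necessary even with known transitions, and the second is the optimal state-free rate even with known losses. The upper bounds are information-theoretic. They rest on (i) an occupancy measure difference bound that is free of $S$ and $A$, and (ii) a doubly robust argument that replaces upper occupancy bounds.

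## 1 INTRODUCTION

In an adversarial Markov decision process (MDP), the dynamics are fixed and the loss function changes arbitrarily between episodes. The expected loss of a policy depends on the dynamics only through its *occupancy measure*, the vector of probabilities of visiting each state-action pair. Many algorithms therefore optimize over occupancy measures (Zimin and Neu, 2013; Jin et al., 2020).

These algorithms learn the occupancy measure indirectly, by estimating the kernel from observed transitions. For linear mixture MDPs with bandit feedback, Li, Zhao and Zhou (2024) follow this route and obtain regret $\widetilde O(\sqrt{HSAK}+d\sqrt{HS^3K})$. They argue that the kernel has to be estimated explicitly. They also ask whether the error in the occupancy measure can be made independent of $S$, and identify the recursion linking consecutive layers as the obstacle.

That recursion involves only the *marginal* distributions of the layers, which suggests a more basic question. *What regret is achievable if the learner observes the occupancy measure itself, and never a transition?* This is the situation of a decision maker who has cross-sectional data and no panel data, for example because measurements are destructive or individuals cannot be tracked.

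We call this model *occupancy feedback* and determine its minimax rates (Table 1).

- **Trajectories are worth a factor $\sqrt S$.** The tabular minimax regret is $\widetilde\Theta(HS\sqrt{AK})$. This is the rate that Jin et al. (2020) obtained from full trajectories. It was recently improved to $\widetilde O(H\sqrt{SAK})$, and we show that no such improvement is possible from occupancy samples.
- **Linear structure can replace trajectories.** For linear mixture MDPs, the cost of learning the dynamics is an additive $\widetilde O(dH^{5/2}\sqrt K)$. If $d^2H^3\le SA$, the learner does as well as one that knows the kernel, up to logarithms.
- **The additive term is sharp.** With a known loss, the minimax regret over all state and action spaces is $\widetilde\Theta(dH^{5/2}\sqrt K)$.

**Table 1.** Leading terms of the regret with unknown transitions.

| Feedback | Model | Reference | Regret |
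|---|---|---|---|
| Trajectory | Tabular | Jin et al. (2020) | $\widetilde O(HS\sqrt{AK})$ |
| Trajectory | Tabular | Li and Tsuchiya (2026b); Zhang (2026) | $\widetilde\Theta(H\sqrt{SAK})$ |
| Trajectory | Linear mixture | Li et al. (2024) | $\widetilde O(\sqrt{HSAK}+d\sqrt{HS^3K})$ |
| Trajectory | Linear mixture, known loss | Zhou et al. (2021); Zhou and Gu (2022) | $\widetilde\Theta(dH^{3/2}\sqrt K)$ |
| Occupancy | Tabular | This work | $\widetilde\Theta(HS\sqrt{AK})$ |
| Occupancy | Linear mixture | This work | $\widetilde O(H\sqrt{SAK}+dH^{5/2}\sqrt K)$ |
| Occupancy | Linear mixture, known loss | This work | $\widetilde\Theta(dH^{5/2}\sqrt K)$ |

Our upper bounds concern expected regret and are proved through the minimax theorem. We make no claim of computational efficiency.

**Organization.** Section 2 reviews related work and Section 3 defines the problem. Section 4 describes the strategy, Section 5 states the guarantees, and Section 6 concludes. Full proofs are in the appendices.

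**Notation.** $C$ and $c$ denote absolute constants, and $\widetilde O$ hides logarithmic factors. For nonnegative vectors, $D(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ is the Hellinger distance. Its square is jointly convex. It does not increase under a Markov kernel, and it is unchanged when both arguments are extended by the same conditional distribution. For probability vectors, $D^2\le2$ and $\|\mu-\nu\|_1\le2D(\mu,\nu)$.

## 2 RELATED WORK

**RL with adversarial losses.** With known transitions and trajectory feedback, the optimal regret is $\widetilde\Theta(\sqrt{HSAK})$ (Zimin and Neu, 2013). With unknown transitions, Kulkarni et al. (2026) obtained the optimal dependence on $S$, and Li and Tsuchiya (2026b) and Zhang (2026) reached $\widetilde O(H\sqrt{SAK})$. Linear mixture transitions were studied by Zhao et al. (2023), Li et al. (2024) and Li and Tsuchiya (2026a). All the results for unknown transitions use observed trajectories. For large $K$, the tabular bounds leave linear structure at most a factor $\sqrt H$ to gain. With occupancy feedback it gains up to $\sqrt S$.

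**RL with restricted feedback.** Cohen et al. (2021) hide the individual losses but reveal the trajectory. Zhuo et al. (2026) reveal only the total reward and show that the regret is then exponential in $H$. Our model is a mediator feedback problem (Eldowa et al., 2024) in which the outcome distributions are unknown. Estimation of Markov chains from marginals, without regret, is studied by Bernstein and Sheldon (2016) and Mascherpa et al. (2025).

**General decision making.** Average Bellman errors (Jiang et al., 2017) involve only marginals, and Liu, Wei and Zimmert (2025) treat adversarial rewards under general feedback. A $\sqrt K$ rate is therefore to be expected. Their bound multiplies a decision complexity by the log-cardinality of the policy and model classes. Our contribution is the optimal dependence on the problem size, which requires avoiding that product. We borrow minimax duality and posterior sampling from Bubeck et al. (2015) and Lattimore and Szepesvári (2019), and the use of confidence sets to analyze posterior sampling from Russo and Van Roy (2014).

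## 3 PROBLEM SETUP

**Episodic MDPs.** The $S$ states are split into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. There are $A\ge2$ actions and $K\ge2$ episodes. Let $\mathcal Z_h=\mathcal S_h\times\mathcal A$, $\mathcal Z=\bigcup_h\mathcal Z_h$ and $N=SA$. Transitions lead from each layer to the next, and all policies are Markov.

**Definition 1 (Linear mixture MDPs).** For a known map $\phi$ with values in $\mathbb R^d$, the kernel is $P_{\theta,h}(s'\mid z)=\langle\phi(s'\mid z),\theta_h\rangle$ for $z\in\mathcal Z_h$ and $s'\in\mathcal S_{h+1}$. The unknown parameter $\theta=(\theta_h)_{h<H}$ lies in the set $\Theta$ of parameters that give valid kernels.

We need no norm bounds on $\phi$ or $\theta$. Tabular MDPs are the case of indicator features, with $d=S^2A$.

**Occupancy measure.** Let $q^{\theta,\pi}(z)$ be the probability that policy $\pi$ visits $z$. Its restriction $q_h^{\theta,\pi}$ to $\mathcal Z_h$ is a probability vector, and so is $\rho^{\theta,\pi}=q^{\theta,\pi}/H$. For a vector $x$ on $\mathcal Z$, we write $x(s)=\sum_ax(s,a)$.

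**Occupancy feedback.** In episode $k$, the adversary chooses $\ell_k\in[0,1]^{\mathcal Z}$ and the learner simultaneously chooses $\pi_k$. The learner then observes only

$$z_k\sim\rho^{\theta,\pi_k}\qquad\text{and}\qquad y_k=\ell_k(z_k).$$

The adversary may randomize and may use earlier policies and samples. The regret is

$$\mathrm{Reg}(K)=\max_{\pi^*}\ \mathbb E\sum_{k=1}^K\langle q^{\theta,\pi_k}-q^{\theta,\pi^*},\ell_k\rangle .$$

The maximum is attained by a deterministic policy. For a loss sequence fixed in advance, this is the expected regret against the best policy in hindsight.

## 4 THE PROPOSED ALGORITHM

Suppose a layer has two states, each reached with probability $1/2$ under every policy. A kernel that sends them to two distinct successors has the same occupancy measures as the kernel that swaps those successors. Entrywise confidence intervals for the kernel therefore need not shrink, and analyses based on their widths do not apply. We work with a posterior over occupancy measures.

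### 4.1 Reduction to a Bayesian Problem

**Lemma 1.** There is a finite set $\Theta_0\subseteq\Theta$ with $\log|\Theta_0|\le dH\log(3HK^2)$ and the following property. Consider priors over triples consisting of $\theta\in\Theta_0$, a deterministic comparator $\pi^*$, and a rule mapping past policies and samples to losses in $\{0,1\}^{\mathcal Z}$. Suppose that for each prior, some strategy playing deterministic policies has expected regret at most $R$ against $\pi^*$. Then one learner has $\mathrm{Reg}(K)\le R+CH$ for all $\theta\in\Theta$ and all adversaries. The same holds when the loss is a fixed known function throughout.

Fix such a prior, and let $\mathbb E_k$ denote expectation given the history before episode $k$. The pair $\Omega=(\theta,\pi^*)$ takes at most $e^\Gamma$ values, where $\Gamma=\log|\Theta_0|+S\log A$. Define

$$X=\rho^{\theta,\pi^*},\qquad x_k=\mathbb E_kX,\qquad\bar\pi_k(a\mid s)=x_k(s,a)/x_k(s),$$

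with $\bar\pi_k(\cdot\mid s)$ uniform when $x_k(s)=0$.

### 4.2 Policy Sampling

> **Algorithm 1** (parameter $\beta\in(0,1]$). In each episode $k$:
> 1. Draw $(\theta_k',\pi_k')$ from the posterior of $\Omega$, and an independent bit $c_k$ with $\Pr(c_k=0)=\beta$.
> 2. If $c_k=0$, play $\pi_k=\pi_k'$.
> 3. If $c_k=1$, draw $\pi_k(s)\sim\bar\pi_k(\cdot\mid s)$ independently for every state $s$, and play this deterministic policy.
> 4. Add $O_k=(c_k,\pi_k,z_k,y_k)$ to the history.

For linear mixture MDPs we take $\beta=1$, which is Thompson sampling. For tabular MDPs we take $\beta$ small. The learner knows the actions it drew at *all* states in Step 3, so a single sample is informative about every state at once.

Given the history and $\theta$, the law of $z_k$ is

$$Q_k=\beta T_k+(1-\beta)Y_k,\qquad T_k=\mathbb E_{\pi_k'}\,\rho^{\theta,\pi_k'},\qquad Y_k=\rho^{\theta,\bar\pi_k}.$$

The Bayesian regret is $H\,\mathbb E\sum_kr_k$, where $r_k=\mathbb E_k\langle Q_k-X,\ell_k\rangle$.

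## 5 REGRET GUARANTEE

### 5.1 Regret Upper and Lower Bounds

**Theorem 1 (Linear mixture MDPs).** For every feature map, some learner guarantees

$$\mathrm{Reg}(K)\le\widetilde O\big(H\sqrt{SAK}+dH^{5/2}\sqrt K+HSA(dH+S)\big).$$

If the loss is a fixed known function, some learner guarantees $\mathrm{Reg}(K)\le dH^{5/2}\sqrt K\,\mathrm{polylog}(HK)$.

**Theorem 2 (Tabular MDPs).** Some learner guarantees

$$\mathrm{Reg}(K)\le\widetilde O\big(HS\sqrt{AK}+H^7S^4A^2K^{1/3}\big).$$

**Theorem 3 (Lower bounds).** Let $H\ge6$ and $d\ge3$.

(i) If $S\ge6H$ and $K\ge S^2A$, there is a linear mixture class on which every learner has worst-case regret at least

$$cH\sqrt K\Big(\sqrt{SA}+\min\{dH,\sqrt{dHS},S\sqrt A\}\Big).$$

The first term is forced with known transitions, and the second with a fixed known loss.

(ii) If $K\ge d^2H^3$, there is a linear mixture class with $S,A\le2^{CdH}$ and a fixed known loss on which every learner has worst-case regret at least $c\,dH^{5/2}\sqrt K/\log^{5/2}(HK)$.

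**Remark 1.** Theorem 2 and Theorem 3(i) with $d=SA$ give the tabular rate $\widetilde\Theta(HS\sqrt{AK})$ for $K\ge\mathrm{poly}(S,A)$. The lower bound needs no adversary. A change of $\epsilon$ in a transition out of a state of probability $1/m$ carries information of order $\epsilon^2/m$ in a trajectory. In a marginal it may carry only $\epsilon^2/m^2$.

**Remark 2.** For $d\le S/H$ and large $K$, Theorem 1 is optimal in $d$, $S$, $A$ and $K$, and within a factor $\sqrt H$ overall. For bounded $A$ and $H$, the three theorems give the rate $\widetilde\Theta(\sqrt{SK}+\min\{d,S\}\sqrt K)$ for every $d\ge3$ and large $K$.

### 5.2 Occupancy Measure Difference

The next lemma shows that a model which fits the past *marginals* also predicts future marginals, even when its kernel is far from the truth.

**Lemma 2.** Let $\theta\in\Theta$ and $B\ge1$. Let $(\theta_k,\pi_k)_{k\le K}$ be any sequence with $\theta_k\in\Theta$ and $\sum_{j<k}D^2(\rho^{\theta_k,\pi_j},\rho^{\theta,\pi_j})\le B$ for every $k$. Then

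$$\sum_{k}D^2(\rho^{\theta_k,\pi_k},\rho^{\theta,\pi_k})\le C\,dH^2B\log^2(2K).$$

**Remark 3.** The occupancy difference bound of Li et al. (2024) grows as $S^{3/2}$. It allows a different kernel for each target state, as upper occupancy bounds require. Lemma 2 has no dependence on $S$ or $A$, but allows only one kernel per episode. Section 5.3 shows why this is enough.

Let $W_k=\mathbb E_kD^2(\rho^{\theta_k',\pi_k'},\rho^{\theta,\pi_k'})$, where the expectation is over both $\theta$ and the independent posterior sample.

**Lemma 3.** Algorithm 1 satisfies $\beta\,\mathbb E\sum_kW_k\le d^2H^3\,\mathrm{polylog}(HK)$. Moreover,

$$\mathbb E_kD^2(x_k,T_k)\le W_k,\qquad\mathbb E_kD^2(x_k,Y_k)\le4H^2W_k .$$

### 5.3 Proof Sketch of Theorems 1 and 2

In both proofs, $r_k$ reduces to a sum of terms $\mathbb E_k[X(z)(R-\bar R)]$, where $R$ is a loss or an advantage and $\bar R$ is its prediction. The observations estimate only $UR$, where $U$ is an unknown visit probability with posterior mean $u$. We use the identity behind doubly robust estimation (Robins et al., 1994):

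$$R-\bar R=\frac{U(R-\bar R)}{u}+(R-\bar R)\Big(1-\frac Uu\Big).\tag{1}$$

The first term is the conditional mean of an observable quantity, so it is paid for by information about $X$ alone. The second is a product of two errors, so the size of the model class enters only through lower-order terms.

To make this precise, let $\Delta_k$ be the Hellinger distance between the law of $O_k$ given the history and $\Omega$, and its law given the history alone. Put

$$\delta_k(z)=\mathbb E_k\big(\sqrt{x_{k+1}(z)}-\sqrt{x_k(z)}\big)^2,\qquad\eta_k(z)=\mathbb E_k[X(z)\Delta_k^2].$$

**Lemma 4.** We have $\delta_k(z)\le\eta_k(z)$. For every $\gamma\in[1/(NK),1]$:

- (a) $\mathbb E\sum_{k,z}\delta_k(z)\le\log N$.
- (b) $\mathbb E\sum_k\sum_{s:\,x_k(s)\ge\gamma}\sum_a\delta_k(s,a)/x_k(s)=\widetilde O(S)$.
- (c) $\mathbb E\sum_k\sum_{z:\,x_k(z)\ge\gamma}\eta_k(z)/x_k(z)=\widetilde O(N\Gamma)$.

**Lemma 5.** Fix $k$ and the history. Let $e\in\{0,1\}$ and $g\in[-G,G]$ be functions of $O_k$. Suppose that $\mathbb E_k[e\mid\Omega]=U$ and $\mathbb E_k[g\mid\Omega]=UR$, where $R$ is a function of $\Omega$ with $|R|\le b$. Let $u=\mathbb E_kU>0$ and $\bar R=\mathbb E_k[g]/u$. Suppose also that $\mathbb E_kg^2\le V$, and that $\mathbb E_k[g^2\mid\Omega]\le V$ whenever $U\le2u$. Then for every $z$,

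$$\big|\mathbb E_k[X(z)(R-\bar R)]\big|\le\frac Cu\sqrt{x_k(z)\,(V+\bar R^2u)\,\delta_k(z)}+\frac Cu\Big(G+b+\sqrt{V/u}\Big)\eta_k(z).$$

For Theorem 1, $R$ is the loss at $z$. Lemma 4(a) gives a main term $\widetilde O(\sqrt{NK})$, and Lemma 3 bounds the distance between $x_k$ and the occupancy measure actually played.

For Theorem 2, $R$ is the advantage of $\bar\pi_k$, and Lemma 4(b) gives a main term $\widetilde O(\sqrt{SNK})$. There Lemma 3 is needed only to show that $\bar\pi_k$ covers $x_k$ up to a constant factor, which costs a lower-order term.

## 6 CONCLUSION

We determined the minimax regret of tabular adversarial MDPs when the learner samples only the occupancy measure. Losing the trajectory costs a factor $\sqrt S$. With linear mixture transitions, learning the dynamics costs only an additive, state-free term.

Three questions remain open. We do not know polynomial-time algorithms with these rates. The lower-order term in Theorem 2 is large. Finally, at given $S$ and $A$, our linear mixture bounds can differ by $\sqrt H$, and also by a power of $A$ when $S<dH<SA$.

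## A Proof of Lemma 1

For each layer, define

$$\|w\|_h=\max_{z\in\mathcal Z_h}\sum_{s'}|\langle\phi(s'\mid z),w\rangle|.$$

After quotienting by its null space, this is a norm in dimension at most $d$. The valid parameters lie in its unit ball, so they have an $\varepsilon$-net of valid parameters of size at most $(3/\varepsilon)^d$. Take $\varepsilon=1/(HK^2)$ and let $\Theta_0$ be the product of these nets.

Every $\theta$ has a neighbor $\theta_0\in\Theta_0$ with $\|\rho^{\theta,\pi}-\rho^{\theta_0,\pi}\|_1\le K^{-2}$ for all $\pi$. The two interactions can be coupled to agree with probability at least $1-1/K$. Their expected regrets thus differ by at most $CH$.

The learner may replace $y_k$ by a Bernoulli variable with mean $y_k$. This is equivalent to facing an adversary that rounds every entry of $\ell_k$ independently, which preserves the expected regret against a fixed comparator. No rounding is needed for a known loss.

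What remains is a finite zero-sum game between deterministic learners and the triples in the statement. Von Neumann's minimax theorem completes the proof. ∎

## B Proof of Lemma 2

### B.1 A Hellinger Potential Lemma

For $u\ge0$, let $\psi_u(t)=t^2/(u+|t|)$, with $0/0=0$. This function is at most $|t|$, and it is increasing and concave as a function of $t^2$. Hence

$$\psi_u(t')\le\psi_u(t+t')+\psi_u(t-t')\le2\psi_u(t)+2\psi_u(t').\tag{2}$$

When $u+t\ge0$, we also have

$$\tfrac14\psi_u(t)\le(\sqrt{u+t}-\sqrt u)^2\le2\psi_u(t).\tag{3}$$

The following lemma replaces the elliptical potential lemma. It is in the spirit of bounds on online sensitivities (Woodruff and Yasuda, 2023).

**Lemma 6.** Let $\|\cdot\|$ be a norm on a space of dimension at most $d$. Let each of $f_1,\dots,f_K$ be a finite sum of functions $w\mapsto\psi_u(\langle a,w\rangle)$, with $f_k(w)\le\|w\|$. Put $F_k(w)=\|w\|+\sum_{j<k}f_j(w)$. Then there are $\omega_k\ge0$ with $\sum_k\omega_k\le Cd\log^2(2K)$ such that

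$$f_k(w)\le\omega_k(1+F_k(w))\qquad\text{whenever }\|w\|\le2 .$$

*Proof.* Fix $b\ge2$. Let $Z_k=\int e^{-F_k(v)/b}\,dv$ and $\kappa_{k,b}=1-Z_{k+1}/Z_k$. Since $F_{K+1}\le(K+1)\|\cdot\|$, rescaling gives $Z_{K+1}\ge(K+1)^{-d}Z_1$. Therefore

$$\sum_k\kappa_{k,b}\le\log(Z_1/Z_{K+1})\le d\log(K+1).$$

Take $w$ with $\|w\|\le2$ and $F_k(w)\le b$. Let $p=e^{-F_k/b}/Z_k$ and $p_\pm(v)=p(v\pm w)$. By (2) and the triangle inequality,

$$F_k(v+w)+F_k(v-w)\le2F_k(v)+2F_k(w).$$

So $\sqrt{p_+p_-}\ge p/e$, and Cauchy–Schwarz gives $\int\min(p_+,p_-)\ge1/(2e^2)$.

The function $\chi(t)=1-e^{-t/b}$ is increasing and subadditive, and $\kappa_{k,b}=\int p\,\chi(f_k)$. By the first inequality in (2) and $f_k(w)\le2\le b$,

$$2\kappa_{k,b}=\int p_+(v)\chi(f_k(v+w))+p_-(v)\chi(f_k(v-w))\,dv\ \ge\ \frac{\chi(f_k(w))}{2e^2}\ \ge\ \frac{f_k(w)}{4e^2b}.$$

Now choose the least $b\in\{2,4,8,\dots\}$ with $b\ge F_k(w)$. It satisfies $b\le2(1+F_k(w))$ and $b\le4K$. The claim follows with $\omega_k=16e^2\sum_b\kappa_{k,b}$, summed over the powers of two in $[2,4K]$. ∎

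### B.2 Main Proof

For an episode $j$ and a layer $h<H$, let $u_{j,h}=P_{\theta,h}^\top q_h^{\theta,\pi_j}$ be the state distribution in layer $h+1$. Define

$$f_{j,h}(w)=\sum_{s'}\psi_{u_{j,h}(s')}\Big(\sum_{z}q_h^{\theta,\pi_j}(z)\langle\phi(s'\mid z),w\rangle\Big)\le\|w\|_h .$$

Put $w_{k,h}=\theta_{k,h}-\theta_h$, so that $\|w_{k,h}\|_h\le2$. For a fixed pair $(j,k)$, write

$$\epsilon_h=D\big(P_{\theta_k,h}^\top q_h^{\theta,\pi_j},\,u_{j,h}\big),\qquad D_h=D\big(q_h^{\theta_k,\pi_j},q_h^{\theta,\pi_j}\big).$$

By (3), $\frac14f_{j,h}(w_{k,h})\le\epsilon_h^2\le2f_{j,h}(w_{k,h})$. Also $D_{h+1}=D(P_{\theta_k,h}^\top q_h^{\theta_k,\pi_j},u_{j,h})$. The triangle inequality and contraction under $P_{\theta_k,h}$ give

$$|D_{h+1}-\epsilon_h|\le D_h,\qquad D_1=0.\tag{4}$$

We use (4) in both directions. Note that $D^2(\rho^{\theta_k,\pi_j},\rho^{\theta,\pi_j})=\frac1H\sum_hD_h^2$.

For $j<k$, the bound $\epsilon_h\le D_h+D_{h+1}$ and the hypothesis give

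$$\sum_h\sum_{j<k}f_{j,h}(w_{k,h})\le16HB.$$

For $j=k$, we use $D_h\le\sum_{i<H}\epsilon_i$. Apply Lemma 6 in each layer, and then Cauchy–Schwarz:

$$D^2(\rho^{\theta_k,\pi_k},\rho^{\theta,\pi_k})\le2\Big(\sum_h\sqrt{f_{k,h}(w_{k,h})}\Big)^2\le2\Big(\sum_h\omega_{k,h}\Big)(3H+16HB).$$

Summing over $k$ proves the lemma. ∎

## C Proof of Lemma 3

**The cumulative bound.** Let $B=4\log(K|\Theta_0|)$ and $L_k(\vartheta)=\sum_{j<k}\log\rho^{\vartheta,\pi_j}(z_j)$. Define

$$\mathcal C_k=\{\vartheta\in\Theta_0:L_k(\vartheta)\ge\max_{\Theta_0}L_k-B/2\}.$$

Condition on the triple drawn from the prior. For each $\vartheta\in\Theta_0$, the process

$$\exp\Big(\tfrac12L_k(\vartheta)-\tfrac12L_k(\theta)+\tfrac12\sum_{j<k}D^2(\rho^{\vartheta,\pi_j},\rho^{\theta,\pi_j})\Big)$$

is a supermartingale, because $\sum_z\sqrt{\mu(z)\nu(z)}=1-D^2(\mu,\nu)/2$ for probability vectors. Ville's inequality and a union bound give an event of probability at least $1-1/K$ on which, for all $k$ and $\vartheta$,

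$$\sum_{j<k}D^2(\rho^{\vartheta,\pi_j},\rho^{\theta,\pi_j})\le L_k(\theta)-L_k(\vartheta)+B/2 .$$

On this event, $\theta\in\mathcal C_k$, and the left side is at most $B$ for all $\vartheta\in\mathcal C_k$. Since $\theta_k'$ and $\theta$ have the same law given the history, $\Pr(\theta_k'\notin\mathcal C_k)\le1/K$.

Apply Lemma 2 to the subsequence of episodes with $c_k=0$ and $\theta_k'\in\mathcal C_k$. The exceptional events contribute at most $4$ in expectation, so

$$\beta\,\mathbb E\sum_kW_k=\mathbb E\sum_{k:\,c_k=0}D^2(\rho^{\theta_k',\pi_k'},\rho^{\theta,\pi_k'})\le CdH^2B\log^2(2K)+4 .$$

**The one-episode bounds.** Since $x_k$ is the mean of $\rho^{\theta_k',\pi_k'}$, joint convexity gives $\mathbb E_kD^2(x_k,T_k)\le W_k$.

For the last bound, fix $\theta$, drop $k$, and let a subscript denote restriction to a layer. The state marginals of $T_{h+1}$ and $Y_{h+1}$ are $P_{\theta,h}^\top T_h$ and $P_{\theta,h}^\top Y_h$. The vectors $x$ and $Y$ share the action distribution $\bar\pi$, so their distance on a layer equals that of their state marginals. Passing through $P_{\theta,h}^\top T_h$ and $P_{\theta,h}^\top x_h$ gives

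$$D(x_{h+1},Y_{h+1})\le D(x_{h+1},T_{h+1})+D(T_h,x_h)+D(x_h,Y_h).$$

As $x_1=Y_1$, we get $D(x_h,Y_h)\le2\sum_iD(x_i,T_i)\le2\sqrt H\,D(x,T)$. Squaring and summing over $h$ gives $D^2(x,Y)\le4H^2D^2(x,T)$. ∎

## D Proof of Lemma 4

Let $v_k$ be a martingale of nonnegative vectors in $\mathbb R^M$ with total mass $|v_k|\le1$. Let $\Phi(v)=\sum_iv(i)\log v(i)\le0$. The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives

$$\mathbb E_kD^2(v_{k+1},v_k)\le\mathbb E_k\Phi(v_{k+1})-\Phi(v_k).\tag{5}$$

Taking $v_k=x_k$ proves (a).

For $t\in(0,1]$, sum (5) from the first episode $\tau$ with $|v_\tau|\le t$. Since $-\Phi(v_\tau)\le t\log(eM/t)$,

$$\mathbb E\sum_{k:\,|v_k|\le t}\mathbb E_kD^2(v_{k+1},v_k)\le t\log(eM/t).$$

Each value $|v_k|\ge\gamma$ lies in $(t/2,t]$ for some $t=2^{-i}\ge\gamma$. Hence

$$\mathbb E\sum_{k:\,|v_k|\ge\gamma}\frac{\mathbb E_kD^2(v_{k+1},v_k)}{|v_k|}\le2\log_2(2/\gamma)\log(eM/\gamma).\tag{6}$$

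Taking $v_k=x_k(s,\cdot)$ for each $s$ proves (b).

For (c), fix $z$ and take $v_k(i)=\mathbb E_k[X(z)\mathbb I\{\Omega=i\}]$, so that $|v_k|=x_k(z)$ and $M\le e^\Gamma$. By Bayes' rule, $v_{k+1}(i)/v_k(i)$ is the ratio of the two laws of $O_k$ that define $\Delta_k$ when $\Omega=i$. Therefore $\mathbb E_kD^2(v_{k+1},v_k)=\eta_k(z)$, and (6) gives (c). Summing the coordinates of $v_k$ cannot increase $D$, which shows $\delta_k(z)\le\eta_k(z)$. ∎

## E Proof of Lemma 5

Let $\tilde g=g-\bar Re$. Then $|\bar R|\le b$, $\mathbb E_k\tilde g=0$ and $\mathbb E_k[\tilde g\mid\Omega]=U(R-\bar R)$. Let $\xi$ be the second term of (1). We have

$$\mathbb E_k[X(z)(R-\bar R)]=\frac1u\mathbb E_k[X(z)\tilde g]+\mathbb E_k[X(z)\xi].$$

**The first term.** Write $x=x_k(z)$ and $x^+=x_{k+1}(z)$. Then $\mathbb E_k[X(z)\tilde g]=\mathbb E_k[(x^+-x)\tilde g]$, and

$$x^+-x=2\sqrt x(\sqrt{x^+}-\sqrt x)+(\sqrt{x^+}-\sqrt x)^2.$$

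So $|\mathbb E_k[X(z)\tilde g]|\le2\sqrt{x\,\delta_k(z)\,\mathbb E_k\tilde g^2}+(G+b)\delta_k(z)$. Now use $\mathbb E_k\tilde g^2\le2(V+\bar R^2u)$ and $\delta_k\le\eta_k$.

**The second term.** Contraction gives $|\sqrt U-\sqrt u|\le\Delta_k$. If $U\notin[u/2,2u]$, then $|U-u|\le6\Delta_k^2$, and so $|\xi|\le12b\Delta_k^2/u$.

Otherwise $|U-u|\le3\sqrt u\,\Delta_k$. By Cauchy–Schwarz,

$$U|R-\bar R|=\big|\mathbb E_k[\tilde g\mid\Omega]-\mathbb E_k\tilde g\big|\le\Delta_k\sqrt{2\mathbb E_k[\tilde g^2\mid\Omega]+2\mathbb E_k\tilde g^2}\le C\Delta_k\sqrt{V+b^2u}.$$

In both cases $|\xi|\le\frac Cu(b+\sqrt{V/u})\Delta_k^2$. Multiplying by $X(z)$ and taking expectations finishes the proof. ∎

## F Proof of Theorem 1

Take $\beta=1$ and $\gamma=1/(NK)$. Fix an episode and drop its index from vectors. Let $\mu=\mathbb E_kT$. By Lemma 3, $\|x-\mu\|_1\le2\sqrt{W_k}$, and therefore

$$\mathbb E\sum_k\|x_k-\mu_k\|_1\le dH^{3/2}\sqrt K\,\mathrm{polylog}(HK).\tag{7}$$

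For a known loss $\ell$, we have $r_k=\langle\mu-x,\ell\rangle$. Then (7) and Lemma 1 prove the second claim.

In general, let $R(z)=\mathbb E_k[\ell_k(z)\mid\Omega]$ and $\bar R(z)=\mathbb E_k[T(z)R(z)]/\mu(z)$, with $\bar R(z)=0$ if $\mu(z)=0$. Both lie in $[0,1]$, and

$$r_k=\langle\mu-x,\bar R\rangle-\sum_z\mathbb E_k[X(z)(R(z)-\bar R(z))].$$

Call $z$ *good* if $\gamma\le x(z)\le2\mu(z)$. Any other $z$ contributes at most $x(z)\le\gamma+2|x(z)-\mu(z)|$.

For a good $z$, apply Lemma 5 with $e=\mathbb I\{z_k=z\}$ and $g=ey_k$. Here $U=T(z)$, $u=\mu(z)$, $V=2u$ and $G=b=1$. The contribution of $z$ is at most $C\sqrt{\delta_k(z)}+C\eta_k(z)/x(z)$.

Cauchy–Schwarz and Lemma 4(a,c) now give

$$\mathbb E\sum_kr_k\le3\,\mathbb E\sum_k\|x_k-\mu_k\|_1+C\sqrt{NK\log N}+\widetilde O(N\Gamma).$$

Insert (7) and $\Gamma=\widetilde O(dH+S)$, multiply by $H$, and apply Lemma 1. ∎

## G Proof of Theorem 2

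Take $d=S^2A$, $\beta=K^{-1/3}/2$ and $\gamma=K^{-2/3}$. Fix an episode and drop its index from vectors. Let $\nu=\mathbb E_kY$ and $\lambda=\mathbb E_k[\ell_k\mid\Omega]$.

**Advantages.** Let $\alpha(s,a)$ be the advantage of $\bar\pi$ (action value minus state value) under kernel $\theta$ and loss $\lambda$. It is a function of $\Omega$ with $|\alpha|\le H$ and $\sum_a\bar\pi(a\mid s)\alpha(s,a)=0$. The performance difference identity (Kakade and Langford, 2002) states that

$$\langle\rho^{\theta,\pi}-Y,\lambda\rangle=\langle\rho^{\theta,\pi},\alpha\rangle\quad\text{for every policy }\pi.\tag{8}$$

Along a trajectory of $\bar\pi$, the variables $\alpha(s_h,a_h)$ are among the increments of the Doob martingale of the total loss, whose variance is at most $H^2$. Hence

$$\sum_zY(z)\alpha(z)^2\le H.\tag{9}$$

Let $\bar\alpha(s,a)=\mathbb E_k[Y(s)\alpha(s,a)]/\nu(s)$, or $0$ if $\nu(s)=0$. Since $x(s,a)=x(s)\bar\pi(a\mid s)$, we have $\langle x,\bar\alpha\rangle=0$. By (8) with $\pi=\pi^*$,

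$$r_k\le\beta\,\mathbb E_k\|T-Y\|_1-\sum_z\mathbb E_k[X(z)(\alpha(z)-\bar\alpha(z))].$$

By Lemma 3, the first term is at most $C\beta H\sqrt{W_k}$.

**Poorly covered pairs.** Call $(s,a)$ *good* if $x(s,a)\ge\gamma$ and $x(s)\le2\nu(s)$. When $x(s)>2\nu(s)$, we have $x(s)\le12(\sqrt{x(s)}-\sqrt{\nu(s)})^2$. Convexity and Lemma 3 give $D^2(x,\nu)\le4H^2W_k$. The pairs that are not good therefore contribute at most $2H(N\gamma+48H^2W_k)$ in total.

**Good pairs.** For a good pair $z=(s,a)$, put $p=\bar\pi(a\mid s)>0$. We use a score-function estimator (Williams, 1992):

$$e=c_k\,\mathbb I\{z_k\in\{s\}\times\mathcal A\},\qquad g=c_k\,y_k\Big(\frac{\mathbb I\{\pi_k(s)=a\}}{p}-1\Big).$$

Given $c_k=1$ and $\pi_k(s)=a$, the sample is drawn from the policy that plays $a$ at $s$ and follows $\bar\pi$ elsewhere. By (8), the mean of $y_k$ given this event and $\Omega$ is $\langle Y,\lambda\rangle+Y(s)\alpha(z)$.

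So Lemma 5 applies with

$$U=(1-\beta)Y(s),\quad R=\alpha(z),\quad\bar R=\bar\alpha(z),\quad V=G=1/p,\quad b=H.$$

Here $x(s)/4\le u\le\nu(s)$. The contribution of $z$ is at most

$$C\sqrt{\frac{\delta_k(z)}{x(s)}\big(1+\nu(s)\,p\,\bar\alpha(z)^2\big)}+C(H+\gamma^{-1/2})\frac{\eta_k(z)}{x(z)}.$$

By Cauchy–Schwarz, $\nu(s)p\,\bar\alpha(z)^2\le\mathbb E_k[Y(z)\alpha(z)^2]$. By (9), the factors in parentheses under the root thus sum over $z$ to at most $N+H\le2N$.

**Summation.** Cauchy–Schwarz and Lemma 4(b) bound the expected sum of the square roots by $\widetilde O(\sqrt{SNK})$. Lemmas 3 and 4(c) bound the remaining terms:

$$\mathbb E\sum_kr_k\le\widetilde O\Big(S\sqrt{AK}+dH^{5/2}\sqrt{\beta K}+HN\gamma K+\frac{d^2H^6}{\beta}+(H+\gamma^{-1/2})N\Gamma\Big).$$

With our choice of parameters, the last four terms are $\widetilde O(H^6S^4A^2K^{1/3})$. Multiply by $H$ and apply Lemma 1. ∎

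## H Proof of Theorem 3

### H.1 Part (i)

We use the testing argument of Auer et al. (2002). There are $m$ *task* states, and task $i$ has a best action $a_i^*$ drawn independently and uniformly from $\{1,\dots,J\}$, where $J\ge2$. Each task also has a null version with no best action.

Suppose that, with the other tasks fixed, the KL divergence in episode $k$ from the null version to the version $a_i^*=a$ is at most $\kappa\,\pi_k(a\mid i)$. If $\kappa K\le J/8$, then the chain rule, Pinsker's inequality and averaging over $a$ give

$$\mathbb E\sum_k\pi_k(a_i^*\mid i)\le\frac KJ+K\sqrt{\frac{\kappa K}{2J}}\le\frac{3K}4.\tag{10}$$

In both constructions below, unused states are unreachable.

**Known transitions.** Put $n=\lfloor(S-1)/(H-1)\rfloor$ tasks in each layer after the first, with uniform transitions. Then $m=n(H-1)\ge(S-1)/2$. Take $J=A$, and let the losses at task $i$ be independent Bernoulli variables with mean $\frac12-\epsilon\,\mathbb I\{a=a_i^*\}$.

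Each task is sampled with probability at most $1/m$, so we may take $\kappa=4\epsilon^2/m$. With $\epsilon=\sqrt{mA/(32K)}\le1/4$, inequality (10) gives regret at least $(H-1)\epsilon K/4\ge cH\sqrt{SAK}$.

**Known loss.** Let $L=\lfloor H/2\rfloor-1\ge H/4$, and set

$$n=\min\{\lfloor S/H\rfloor,\lfloor(d-1)/2\rfloor\},\qquad J=\min\{A,\lfloor(d-1)/n\rfloor\},\qquad m=nL.$$

Every layer after the first has a *safe* and an *unsafe* state, which lead to their own copies in the next layer. Each of layers $2,\dots,L+1$ also has a waiting state and $n$ tasks. This uses at most $3H+nH/2\le S$ states.

From $s_1$, the process moves to the safe and unsafe states with probability $1/4$ each. Known, action-independent transitions route the remaining mass through the waiting states, so that each task is visited with probability $1/(2m)$. At task $i$, action $a$ leads to the safe state with probability $\frac12+\epsilon\,\mathbb I\{a=a_i^*\}$, and otherwise to the unsafe state. The loss is $1$ at the unsafe states of layers $L+2,\dots,H$, and $0$ elsewhere. This is a linear mixture class of dimension $1+nJ\le d$.

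Replacing task $i$ by its null version changes only the masses of the safe and unsafe states. Each changes by at most $\epsilon\pi_k(a_i^*\mid i)/(2m)$, and each is at least $1/4$. Bounding KL by $\chi^2$ gives $\kappa=2\epsilon^2/m^2$.

Take $\epsilon=\frac m4\sqrt{J/K}$, which is at most $1/4$ when $K\ge m^2J$. By (10), the regret is at least

$$\frac H2\cdot\frac\epsilon{2m}\cdot\frac{mK}4=\frac{Hm\sqrt{JK}}{64}.\tag{11}$$

Finally, $m\sqrt J\ge c\min\{dH,\sqrt{dHS},S\sqrt A\}$. The larger of the two lower bounds is at least half their sum, which proves (i).

### H.2 Part (ii)

Let $r=\lceil2\log_2(7KH)\rceil$. If $H<32r$, use (11) with $n=\lfloor(d-1)/2\rfloor$ and $J=2$. It gives $c\,dH^2\sqrt K$, which suffices. So assume $H\ge32r$, and put

$$m=d-1,\qquad\epsilon=m\sqrt{H/(24r^5K)},$$

so that $H\epsilon\le1/2$.

**Construction.** The unknown parameter is $\sigma=(\sigma_2,\dots,\sigma_{H-1})$, with each $\sigma_h$ independent and uniform on $\{\pm1\}^m$. The first action is a guess $u$ of $\sigma$, and later actions have no effect. We may treat the guess $u_k$ of episode $k$ as drawn by the learner and known to it.

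Every later state is a pair $(u,\xi)$ with $\xi\in\{\pm1\}$, and has loss $(1-\xi)/2$. The loss at $s_1$ is $0$. In layer $2$, the bit $\xi$ is uniform. Let

$$\kappa_h=\tfrac12+\langle u_h,\sigma_h\rangle/(2m)$$

be the fraction of correct coordinates in layer $h$. With probability $1-\kappa_h$, the next bit is uniform. Otherwise it is $+1$ with probability $\epsilon$, and equal to the current bit with probability $1-\epsilon$.

The kernel is affine in $\sigma_h$, so the dimension is $d$. The mean $b_h$ of the bit in layer $h$ satisfies

$$b_2=0,\qquad b_{h+1}=\kappa_h\big(\epsilon+(1-\epsilon)b_h\big),\qquad0\le b_h\le H\epsilon\le\tfrac12 .$$

The guess $u=\sigma$ maximizes every $b_h$ and achieves $b_h\ge(h-2)\epsilon/2$.

A *window* is a set $I$ of $r$ consecutive layers in $\{2,\dots,H-1\}$. Say that $u$ *opens* $I$ if $\prod_{h\in I}\kappa_h>1/2$. If $u$ opens no window, then

$$b_h\le\epsilon\sum_{j\ge1}2^{-\lfloor j/r\rfloor}\le2r\epsilon\quad\text{for all }h.$$

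Such an episode has regret at least $H^2\epsilon/32$. Let $\tau$ be the first episode whose guess opens a window. It suffices to show $\Pr(\tau\le K)\le1/2$, since the regret is then at least $KH^2\epsilon/64\ge c\,dH^{5/2}\sqrt K/r^{5/2}$.

**Samples carry little information before $\tau$.** Fix a window $I$ and one coordinate of $\sigma_h$ for each $h\in I$. Let $\sigma^0$ be $\sigma$ with these $r$ coordinates set to zero, and mark its quantities by a superscript $0$. Suppose that $u$ opens no window under $\sigma$. Then $e_h=|b_h-b_h^0|$ satisfies

$$e_{h+1}\le\kappa_h^0e_h+\mathbb I\{h\in I\}\,\frac{3r\epsilon}{2m}.$$

Thus $e_h$ is zero up to the start of $I$ and is always at most $2r^2\epsilon/m$. After $I$ we have $\kappa_h^0=\kappa_h$, so $e_h$ at least halves every $r$ layers. Hence $\sum_he_h^2\le12r^5\epsilon^2/m^2$. The $\chi^2$ divergence of one sample under $\sigma$ from one under $\sigma^0$ is at most

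$$\frac2H\sum_he_h^2\le\frac1K .$$

**No window is opened.** Let $\Lambda_k$ be the likelihood ratio of $\sigma$ to $\sigma^0$ for the first $k-1$ episodes. The last display gives

$$\mathbb E_{\sigma^0}\big[\Lambda_k^2\,\mathbb I\{\tau\ge k\}\big]\le(1+1/K)^K\le3.$$

Let $E_k$ be the event that $u_k$ agrees with $\sigma$ on the $r$ chosen coordinates. By Cauchy–Schwarz,

$$\Pr\nolimits_\sigma(\tau\ge k,\ E_k)\le\sqrt{3\Pr\nolimits_{\sigma^0}(E_k)}.$$

The law under $\sigma^0$ does not depend on the chosen coordinates, so $\Pr_{\sigma^0}(E_k)$ averages to $2^{-r}$ over $\sigma$. Averaging also over the choice of coordinates turns the indicator of $E_k$ into $\prod_{h\in I}\kappa_h$. By Jensen's and Markov's inequalities,

$$\Pr(\tau=k,\ u_k\text{ opens }I)\le2\sqrt{3\cdot2^{-r}}\le\frac1{2KH}.$$

A union bound over $k$ and $I$ gives $\Pr(\tau\le K)\le1/2$. ∎
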